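# An Efficient Auction for Restricted Spectrum with Competing Operators and α-Fair Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some spectrum, such as the 3.5 GHz band, is licensed with restrictions on its use. Chen, Berry, Honig and Subramanian showed that the welfare obtained from such a band depends on how it is divided among competing service providers (SPs), and that a winner-take-all sale can divide it badly. We construct an auction that removes this loss. Our model has two or more SPs and any number of divisible bands and service tiers. The SPs share a technology, know the market, and sell at market-clearing prices to users with a common $\alpha$-fair utility, $0<\alpha<1$. The regulator knows only who holds which spectrum. Each SP bids one number per band and is free to stay out.

For arbitrary initial holdings, the auction followed by service competition has a subgame-perfect equilibrium, and every coarse correlated equilibrium attains the largest welfare that the restrictions permit. If SP $i$ starts with the same share $\theta_i>0$ of every legacy band, the auction collects the fraction $1-\sum_i(1-\sqrt{1-\theta_i})^2$ of the competitive value of the new bands. No voluntary mechanism, efficient or not, can guarantee a larger fraction over all such markets. For other initial holdings the auction may need a subsidy. If the SPs have only private estimates when they bid, the welfare loss is at most of second order in their errors.

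## I. Introduction

Regulators increasingly release spectrum that cannot be used for every service. A power limit may confine a band to small-cells, while the older holdings of the same service providers (SPs) can serve either macro-cells or small-cells. It then matters who receives the new band. An SP with little of it has a small stake in the small-cell price and a large stake in the macro-cell price. It can profit by moving flexible spectrum into small-cells, even when that spectrum is worth more to mobile users.

Chen, Berry, Honig and Subramanian [1], [2] identified this effect. For two SPs they determined which divisions of a small-cell band are efficient, and they showed numerically that winner-take-all outcomes can be poor. They leave the division to a suitable auction, but do not supply one. Designing one is difficult for three reasons. Each bidder cares about what its rivals win. The regulator does not control how licenses are deployed. An SP can also refuse to buy and then exploit those who did.

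### A. Contributions

We give such an auction for any number $N\ge2$ of SPs and any number of bands and tiers. As in [1], spectrum is divisible, the SPs have the same technology, users have a common $\alpha$-fair utility with $\alpha\in(0,1)$, and service prices clear the market. The SPs know the market, except in Section VI-A. The auction rules use no information about demand, spectral efficiencies or $\alpha$.

1. *Exact efficiency in every equilibrium.* From any initial holdings, every coarse correlated equilibrium maximizes social welfare subject to the use restrictions. This includes all pure and mixed Nash equilibria. A subgame-perfect equilibrium exists, and every positive equilibrium bid equals the competitive value of the band (Theorem 1).

2. *The best possible guarantee on proceeds.* Suppose SP $i$ holds the share $\theta_i>0$ of every legacy band. This is automatic for incumbents that share a single legacy band, as in [1]. The auction then collects the fraction
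$$R(\theta)=1-\sum_{i=1}^N\big(1-\sqrt{1-\theta_i}\big)^2 \tag{1}$$
of the competitive value of the new spectrum (Theorem 2). For two, three and four equal SPs this is 82.8%, 89.9% and 92.8%. No voluntary mechanism has a better worst-case fraction, even if it knows the market and gives up efficiency (Theorem 3).

3. *Robustness and limits.* The welfare loss is at most linear in the SPs' regret and of second order in their errors in estimating band values, provided they learn the market before deployment (Theorem 4). If the utility does not have constant elasticity, there are markets in which no assignment has an efficient pure equilibrium (Proposition 2).

### B. Related Work

The closest work is [1], [2]. It builds on [3], where competition with unrestricted spectrum and $\alpha$-fair users is shown to be efficient. These papers take the assignment as given.

Auctions among downstream competitors are studied in [4]–[7]. Eső, Nocke and White [6] show that allocating capacity to maximize industry profit can create an asymmetric industry. Rey and Salant [7] show that standard auctions depart from the welfare-optimal allocation, and they study corrective instruments. Our bound on proceeds follows the principle in [4] that a seller is limited by what a bidder obtains when it stays out.

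Our share rule belongs to the family of scalar-bid mechanisms begun by Kelly [8]. It maximizes a sum of surrogate utilities, as in Yang and Hajek [9] and Johari and Tsitsiklis [10], and its equilibrium payments equal the Clarke payments for those surrogates. In those papers a bidder values only its own allocation. Our payments differ away from equilibrium, and the proof uses this difference. We also use Groves' observation [11] that a payoff term depending only on others' bids does not affect incentives.

Summing one deviation inequality per player is the smoothness method of [12], [13]. It gives approximate efficiency for auctions followed by resale [14]. Banerjee, Chen and Sun [15] obtain exact implementation in correlated equilibrium. Their designer knows a finite set of possible states, controls the whole outcome, and can impose fines.

Finally, Lemma 1 below extends two old ideas. Equal markups do not distort the use of a fixed resource [16], and a player in a share contest can protect itself by copying the optimal proportions [17], [18]. What we need is a version for unbalanced holdings that is additive across bands.

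Section II gives the model and Section III the auction. Sections IV and V treat its equilibria and proceeds. Section VI examines the assumptions, and Section VII concludes. Proofs are in the appendices.

## II. System Model

### A. SPs

There are $N\ge2$ SPs, finitely many bands $k$, and finitely many service tiers $\ell$. Band $k$ is described by a compact convex set $A_k$ of nonnegative vectors, which contains $0$ and some nonzero vector. An element of $A_k$ lists capacities that the whole band can provide in the tiers. Thus $A_k$ encodes both spectral efficiencies and use restrictions. An SP with shares $\beta_{ik}$ chooses a deployment
$$x_i\in\sum_k\beta_{ik}A_k .$$

SP $i$ initially holds the share $e_{ik}\ge0$ of band $k$, and the regulator holds the remainder $e_{0k}\ge0$. In the *proportional scenario* there are numbers $\theta_i>0$ with sum one such that every band is either *legacy*, with $e_{ik}=\theta_i$ for all $i$, or *new*, with $e_{0k}=1$.

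### B. Users

There are finitely many user classes $c$, with masses $N_c>0$. We write $c\sim\ell$ if class $c$ can use tier $\ell$. Every tier can be used by some class, and every class can use a tier that some band can supply. A user with rate $r$ has utility
$$u(r)=\frac{r^{1-\alpha}}{1-\alpha},\qquad \alpha\in(0,1).$$

We assume that service prices clear the market. Equivalently, the total capacities $Q=\sum_i x_i$ are routed to eligible classes so as to maximize
$$\mathrm{SW}=\sum_c N_c\,u(q_c/N_c),$$
where $q_c$ is the total rate of class $c$. The maximizing $q$ is unique. If $Q_\ell>0$, then $q_c>0$ for all $c\sim\ell$, and the price of tier $\ell$ is
$$p_\ell=\max_{c\sim\ell}P_c,\qquad P_c=(N_c/q_c)^\alpha. \tag{2}$$
The tier serves only classes that attain this maximum.

The *two-tier model* of [1] is a special case, except that we allow spectrum to be left idle. Mobile users, of mass $N_m$, need macro-cells. Fixed users, of mass $N_f$, can use either tier. A unit of bandwidth provides rate $R_0$ in macro-cells or $\lambda_SR_0$ in small-cells, where $\lambda_S>1$. There is one unrestricted legacy band and one new band for small-cells only.

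### C. Revenue and Social Welfare

SP $i$ earns $S_i=\sum_{\ell:Q_\ell>0}p_\ell x_{i\ell}$. By (2),
$$\sum_iS_i=\sum_cN_c^\alpha q_c^{1-\alpha}=(1-\alpha)\,\mathrm{SW}. \tag{3}$$

Let $\mathrm{SW}^*$ be the largest welfare over $Q\in\sum_kA_k$, and put $S^*=(1-\alpha)\mathrm{SW}^*$. This benchmark respects the restrictions and is called $\mathrm{SW}^*_{\mathrm w}$ in [1]. An outcome that attains it is *efficient*.

Fix vectors $y_k\in A_k$ whose sum is efficient. Let $q_c^*>0$ and $P_c^*$ be the resulting rates and class prices, and let $p_\ell^*=\max_{c\sim\ell}P_c^*$. The *competitive value* of band $k$ is
$$v_k=\max_{y\in A_k}p^*\cdot y>0 .$$
By first-order optimality, $q^*$ maximizes $P^*\cdot q$ over the convex set of feasible rate vectors. Maximizing this linear function band by band gives
$$P^*\cdot q\le P^*\cdot q^*=S^*=\sum_kv_k\quad\text{for every feasible }q. \tag{4}$$

### D. Sequential Game

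The game has two stages:

1. The SPs bid. A mechanism determines their shares and payments.
2. The SPs observe the bids and choose deployments. The service markets then clear.

A strategy consists of bids and a deployment for each bid profile. The payoff $U_i$ is $S_i$ less the payments of SP $i$. The regulator's *proceeds* are the sum of all payments. A mechanism is *voluntary* if each SP can always keep its initial holdings, pay nothing, and deploy those holdings freely.

A *coarse correlated equilibrium* (CCE) is a random strategy profile from which no SP gains in expectation by switching to a fixed strategy. We require expected bids and payments to be finite. Pure and mixed Nash equilibria and correlated equilibria are special cases.

## III. The Auction

### A. What an SP Can Secure

For $a>0$ and $z\ge0$ define
$$L_a(z)=(1+a)\big(z^{1/(1+a)}-1\big).$$
We have $L_a(1)=0$ and $L_a'(z)=z^{-a/(1+a)}$. Comparing derivatives shows that, for $\alpha<a$,
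$$L_\alpha(z)\ge L_a(z),\quad\text{with equality only at }z=1. \tag{5}$$

**Lemma 1.** *Suppose SP $i$ holds shares $\beta_{ik}$ and deploys $\sum_k\beta_{ik}y_k$. For every $\theta>0$, whatever the other SPs deploy,*
$$S_i\ge\theta\sum_kv_k\big[1+L_\alpha(\beta_{ik}/\theta)\big]. \tag{6}$$

In particular, an SP with the share $\theta$ of every band can secure $\theta S^*$. If all SPs have such holdings, (3) forces every equilibrium to be efficient.

In the proportional scenario the regulator could therefore obtain efficiency by giving the new bands away in the proportions $\theta_i$. The auction has two harder tasks. It must charge for bands whose values the regulator does not know. When holdings are unbalanced, it must also induce SPs to trade spectrum they are entitled to keep.

### B. Rules

The regulator announces target shares $\theta_i>0$ with sum one. In the proportional scenario these are the legacy shares. Otherwise they may be chosen freely. Each band is treated separately, so we omit $k$.

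SP $i$ submits a bid $b_i\ge0$, where zero means staying out. Let $Z=\{j:b_j=0\}$. An SP in $Z$ keeps $\beta_i=e_i$ and pays nothing. Every other SP receives
$$\beta_i=\Big(1-\sum_{j\in Z}e_j\Big)\frac{\theta_ib_i^2}{\sum_j\theta_jb_j^2}. \tag{7}$$
If nobody bids, the regulator's share stays idle.

For every SP define a *trading charge* and an *entry fee*:
$$\tau_i(b)=\theta_ib_i\,L_1(\beta_i/\theta_i)=2b_i\big(\sqrt{\theta_i\beta_i}-\theta_i\big), \tag{8}$$
$$h_i(b_{-i})=\frac{\theta_i}{\sum_{j\in Z\cup\{i\}}\theta_j}\,\sum_j\tau_j(0,b_{-i}). \tag{9}$$
An SP with a positive bid pays $t_i=\tau_i+h_i$. A negative payment is a receipt. The auction is voluntary by construction.

The trading charge prices any departure from the target at the SP's own bid. When all others participate, the entry fee is the total trading charge they would incur if SP $i$ stayed out.

Call SP $i$ *truthful* if it bids $v_k$ for every band and always deploys as in Lemma 1. Let $H_i=\sum_kh_{ik}$, whether or not these fees are paid. Note that $H_i$ depends only on the other SPs' bids.

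**Lemma 2.** *At every strategy profile,*
$$\sum_i(U_i+H_i)\le(1-\alpha)\,\mathrm{SW}\le S^*. \tag{10}$$
*If SP $i$ is truthful, then whatever the others do,*
$$U_i+H_i\ge\theta_iS^*+\theta_i\sum_kv_k\,(L_\alpha-L_1)(\beta_{ik}/\theta_i)\ge\theta_iS^*. \tag{11}$$

The adjusted payoffs $U_i+H_i$ give the same incentives as the true payoffs. Each SP can secure its target fraction of $S^*$, and these claims can all be met only at an efficient outcome.

## IV. Equilibrium with Competing SPs

**Theorem 1 (Efficiency).** *Consider any market of Section II, any initial holdings, and any positive targets.*

1. *The truthful profile is a pure Nash equilibrium. There is a subgame-perfect equilibrium with the same outcome.*
2. *In every CCE, with probability one, $\mathrm{SW}=\mathrm{SW}^*$ and $\beta_{ik}=\theta_i$ for all $i,k$. Moreover $b_{ik}=v_k$, except that an SP with $e_{ik}=\theta_i$ may stay out of band $k$.*

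The theorem covers deviations in both stages together. An SP may corner one band, abandon another, and change its deployment to suit. The efficiency conclusion also holds in equilibria supported by threats that are not credible.

An efficient auction cannot always avoid proportional outcomes. In the two-tier model with two SPs, when the new bandwidth equals the threshold in [1, Theorem 4], the proportional division is the only efficient one.

## V. Auction Proceeds

In the proportional scenario, let $V$ be the sum of $v_k$ over the new bands.

**Theorem 2 (Payments).** *Suppose that in band $k$ either no SP or every SP starts at its target. In every CCE, with probability one,*
$$t_{ik}=v_k\Big[(\theta_i-e_{ik})-\big(\sqrt{1-e_{ik}}-\sqrt{1-\theta_i}\big)^2\Big]. \tag{12}$$
*In the proportional scenario the proceeds are therefore $R(\theta)V$. In that scenario, payments for new bands are nonnegative at every bid profile.*

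Each SP trades at the competitive price and receives a discount of second order in the size of its trade. With unbalanced holdings the discounts may exceed the value of the spectrum that the regulator sells. Efficiency then costs a subsidy, which can be large, and we do not claim that it is minimal.

In the proportional scenario, the worst-case total discount cannot be reduced.

**Theorem 3 (Optimal Guarantee).** *Fix positive legacy shares $\theta$ and $\varepsilon>0$.*

1. *There is a two-tier market in which every CCE of every voluntary mechanism has expected proceeds at most $(R(\theta)+\varepsilon)V$.*
2. *For each fixed $\alpha\in(0,1)$, there is a two-tier market with that $\alpha$ in which the same statement holds with the bound $\big(1-\frac\alpha4\sum_i\theta_i^2+\varepsilon\big)V$.*

*The mechanism may depend on the market, withhold spectrum, and be inefficient.*

The obstacle is the behavior found in [1]. An SP that stays out can move legacy bandwidth into small-cells and so raise the price of its macro-cell service. Any voluntary mechanism must leave it that gain. By Theorems 1–3, the best fraction of $V$ that can be guaranteed over all markets is exactly $R(\theta)$, and requiring efficiency in every equilibrium does not lower it.

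As an example, take the parameters of [1, Fig. 1]: $\alpha=0.5$, $N_m=N_f=R_0=50$, $\lambda_S=4$, legacy bandwidths $1$ and $1.2$, and $10$ units of new bandwidth. Both SPs bid $V\approx316.2$ for the new band. They receive about $4.55$ and $5.45$ units and pay about $122.1$ and $138.9$. The outcome is efficient, and the proceeds are 82.5% of $V$.

The markets in part 1 of Theorem 3 have $\alpha$ close to one. A regulator that knows $\alpha$ is small can use this knowledge.

**Proposition 1.** *Let $0<a\le1$. Replace the squared bids in (7) by bids to the power $1+1/a$, and replace $L_1$ in (8) by $L_a$. Then Theorem 1 holds for every market with $\alpha<a$. In the proportional scenario the equilibrium proceeds in these markets are at least*
$$\Big(1-\frac a2\sum_i\frac{\theta_i^2}{1-\theta_i}\Big)V .$$

If no SP holds more than half of the legacy spectrum, the uncollected fraction is at most $a\sum_i\theta_i^2$. By Theorem 3, this is within a factor of four of the best guarantee over markets with $\alpha<a$.

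## VI. Social Welfare under Weaker Assumptions

### A. Private Estimates and Approximate Equilibria

Now let the market be drawn from a finite set of markets with the same $\alpha$, bands and initial holdings. Each SP sees a private signal before bidding and learns the market before deploying. The signals may have any joint distribution with the market. Define
$$\phi(\eta)=(1-\alpha)\big(\eta^{2/(1-\alpha)}-1\big)-2(\eta-1).$$
Near $\eta=1$, we have $\phi(\eta)=\frac{1+\alpha}{1-\alpha}(\eta-1)^2+O(|\eta-1|^3)$.

**Theorem 4 (Robustness).** *Let $\hat v_{ik}>0$ be any estimates, with finite means, that SP $i$ can compute from its signal. Consider a random strategy profile of the auction (7)–(9), with finite expected bids, from which SP $i$ can gain at most $\varepsilon_i$ in ex ante expectation by changing its strategy. Then*
$$(1-\alpha)\,\mathbb E[\mathrm{SW}^*-\mathrm{SW}]\le\sum_i\varepsilon_i+\sum_{i,k}\theta_i\,\mathbb E\big[v_k\,\phi(\hat v_{ik}/v_k)\big].$$

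Any Bayes–Nash equilibrium has $\varepsilon_i=0$, although we do not assert that one exists for every signal structure. In such an equilibrium, relative errors of at most $\delta$ cause a relative welfare loss of $O(\delta^2)$ as $\delta\to0$. The constant depends only on $\alpha$.

The theorem also applies to repeated play in a known market. Take the empirical distribution of play, and let $\varepsilon_i$ be average regret. If regret vanishes, average welfare converges to $\mathrm{SW}^*$.

### B. Other Utility Functions

For a general utility, define market clearing as in Section II with $P_c=u'(q_c/N_c)$.

**Proposition 2.** *Let $u$ be twice continuously differentiable on $(0,\infty)$, with $u'>0$ and $u''<0$. If $-ru''(r)/u'(r)$ is not constant, there is a two-tier market with a single unrestricted band in which no assignment has an efficient pure deployment equilibrium.*

Outside the constant-elasticity family, inefficiency can therefore arise in the second stage regardless of the auction.

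## VII. Conclusions

With a common technology and $\alpha$-fair demand, the welfare loss from dividing restricted spectrum badly can be removed by a voluntary auction with one bid per band. When legacy holdings are proportional, the same auction has the best possible worst-case guarantee on proceeds. The loss caused by the restriction itself remains, since no assignment can remove it.

Our equilibrium notion excludes collusion, and the model excludes differences in technology among SPs. Two quantitative questions also remain open: the exact guarantee on proceeds when $\alpha$ is known, and the least subsidy needed to correct unbalanced holdings.

## Appendix A: Proof of Lemma 1

Take an optimal routing of $\sum_ky_k$. Divide each tier's flows among the bands in proportion to the capacity they contribute. This gives numbers $y_{k\ell c}\ge0$, positive only if $c\sim\ell$, with
$$\sum_cy_{k\ell c}=y_{k\ell},\qquad\sum_{k,\ell}y_{k\ell c}=q_c^*.$$
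Put $v_{kc}=P_c^*\sum_\ell y_{k\ell c}$ and $w_c=\sum_kv_{kc}=P_c^*q_c^*$. For each $k$ we have $\sum_cv_{kc}\le p^*\cdot y_k\le v_k$. Both ends sum over $k$ to $S^*$, so $\sum_cv_{kc}=v_k$.

Let $Q,q,P,p$ describe the actual outcome. Each $A_k$ is convex and contains $0$, so $Q\in\sum_kA_k$ and $q$ is feasible. Define
$$\sigma_c=\frac{q_c}{q_c^*},\qquad \xi_c=\sum_k\frac{v_{kc}}{w_c}\,\frac{\beta_{ik}}\theta .$$
If $\beta_{ik}y_{k\ell c}>0$, then $Q_\ell>0$ and $c\sim\ell$. Hence $\sigma_c>0$ and $p_\ell\ge P_c=P_c^*\sigma_c^{-\alpha}$. Summing these terms gives
$$S_i\ge\theta\sum_cw_c\,\xi_c\,\sigma_c^{-\alpha},$$
where a term with $\xi_c=0$ is read as zero.

The weighted arithmetic–geometric mean inequality gives
$$\xi_c\sigma_c^{-\alpha}\ge(1+\alpha)\,\xi_c^{1/(1+\alpha)}-\alpha\sigma_c .$$
By (4), $\sum_cw_c\sigma_c=P^*\cdot q\le\sum_kv_k$. By concavity,
$$\sum_cw_c\,\xi_c^{1/(1+\alpha)}\ge\sum_{c,k}v_{kc}(\beta_{ik}/\theta)^{1/(1+\alpha)}=\sum_kv_k(\beta_{ik}/\theta)^{1/(1+\alpha)}.$$
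Therefore
$$S_i\ge\theta\sum_kv_k\big[(1+\alpha)(\beta_{ik}/\theta)^{1/(1+\alpha)}-\alpha\big],$$
which is (6). ∎

## Appendix B: Proof of Lemma 2

Fix a band. Since $\tau_i=0$ for $i\in Z$,
$$\sum_i(t_i-h_i)=\sum_j\tau_j(b)-\sum_{i\in Z}h_i .$$
If $Z$ is nonempty, then $(0,b_{-i})=b$ for every $i\in Z$, and (9) makes the right side zero.

If $Z$ is empty, put $\rho=(\sum_j\theta_jb_j^2)^{1/2}$. Then $\sqrt{\theta_j\beta_j}=\theta_jb_j/\rho$, and the Cauchy–Schwarz inequality gives
$$\sum_j\tau_j(b)=2\Big(\rho-\sum_j\theta_jb_j\Big)\ge0 . \tag{13}$$
Thus $\sum_it_i\ge\sum_ih_i$ in every band. Together with (3), this proves (10).

A truthful SP bids a positive amount for every band, so
$$U_i+H_i=S_i-\theta_i\sum_kv_kL_1(\beta_{ik}/\theta_i).$$
Lemma 1 with $\theta=\theta_i$, followed by (5), proves (11). ∎

## Appendix C: Proof of Theorem 1

*Nash equilibrium.* Suppose all SPs other than $i$ are truthful. By (10) and (11), every strategy of SP $i$ yields
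$$U_i+H_i\le S^*-\sum_{j\ne i}\theta_jS^*=\theta_iS^*.$$
Truthful play attains this bound, and SP $i$ cannot affect $H_i$. The truthful profile is therefore a Nash equilibrium.

*Subgame perfection.* We first check that revenues are continuous in the deployments. The set of rate vectors obtainable from $Q$ is a sum of simplices scaled by the $Q_\ell$, so it varies continuously with $Q$. By the maximum theorem, the unique optimizer $q$ is continuous. Hence $p_\ell$ is continuous wherever $Q_\ell>0$.

If $f_{\ell c}$ are the optimal flows, then $f_{\ell c}\le q_c$, and so
$$0\le p_\ell x_{i\ell}\le\sum_{c\sim\ell}P_cf_{\ell c}\le\sum_{c\sim\ell}N_c^\alpha f_{\ell c}^{1-\alpha}.$$
This tends to zero with $Q_\ell$, which proves continuity everywhere.

A game with compact metric action sets and continuous payoffs has a mixed Nash equilibrium [19]. Choose one in every deployment subgame. After truthful bids choose the truthful deployments, which form an equilibrium by the first part of the proof.

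Now let SP $i$ alone change its bids. In the ensuing equilibrium, each $j\ne i$ earns at least what the deployment of Lemma 1 would give it. Hence $\mathbb E[U_j+H_j]\ge\theta_jS^*$. By (10), $\mathbb E[U_i+H_i]\le\theta_iS^*$, so the change is not profitable.

*All equilibria.* Take a CCE. Let $\beta'_{ik}$ be the random share that SP $i$ would receive if it alone switched to truthful play. This switch leaves $H_i$ unchanged, and $H_i$ is integrable because $|\tau_j|\le2b_j$. The equilibrium condition and (11) give
$$\mathbb E[U_i+H_i]\ge\theta_iS^*+\theta_i\sum_kv_k\,\mathbb E\big[(L_\alpha-L_1)(\beta'_{ik}/\theta_i)\big].$$
Sum over $i$ and compare with (10). By (5), with probability one, $\mathrm{SW}=\mathrm{SW}^*$ and $\beta'_{ik}=\theta_i$ for all $i,k$.

Fix such a realization and a band of value $v$. Put
$$\omega_j=\begin{cases}\theta_j(b_j/v)^2,&b_j>0,\\ e_j,&b_j=0.\end{cases}$$
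By (7),
$$\beta_i'=\theta_i\,\frac{1-\sum_{j\in Z\setminus\{i\}}\omega_j}{\theta_i+\sum_{j\notin Z\cup\{i\}}\omega_j}.$$
Thus $\beta_i'=\theta_i$ means $\sum_{j\ne i}\omega_j=1-\theta_i$. Summing over $i$ and using $N\ge2$ gives $\sum_j\omega_j=1$. Hence $\omega_i=\theta_i$ for every $i$.

Every positive bid therefore equals $v$, and every SP that stays out has $e_i=\theta_i$. Substitution in (7) gives $\beta_i=\theta_i$ for all $i$. ∎

## Appendix D: Proof of Theorem 2

Fix a band of value $v$. If no SP starts at its target, Theorem 1 shows that all bid $v$, so $\tau_i=0$. If SP $i$ stayed out, each other SP would receive $(1-e_i)\theta_j/(1-\theta_i)$. Hence
$$t_i=h_i=2v\Big[\sqrt{(1-\theta_i)(1-e_i)}-(1-\theta_i)\Big],$$
which rearranges to (12).

If every SP starts at its target, all equilibrium bids lie in $\{0,v\}$. Every such bid profile gives the shares $\theta$. All charges and fees then vanish, as (12) asserts. Summing (12) in the proportional scenario gives $R(\theta)V$.

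It remains to prove nonnegativity for a new band at arbitrary bids. Let $b_i>0$, and put
$$\rho^2=\sum_j\theta_jb_j^2,\qquad\rho_{-i}^2=\sum_{j\ne i}\theta_jb_j^2,\qquad\zeta=\sum_{j\in Z\cup\{i\}}\theta_j .$$
By the Cauchy–Schwarz inequality, $\sum_{j\ne i}\theta_jb_j\le\sqrt{1-\zeta}\,\rho_{-i}\le(1-\zeta/2)\rho_{-i}$. Therefore
$$h_i=\frac{2\theta_i}\zeta\Big(\rho_{-i}-\sum_{j\ne i}\theta_jb_j\Big)\ge\theta_i\rho_{-i}.$$
With $z=b_i/\rho$, we have $\tau_i=-2\theta_i\rho z(1-z)$, which is nonnegative if $z\ge1$. If $z<1$, then
$$\rho_{-i}=\rho\sqrt{1-\theta_iz^2}\ge\rho(1-z^2)\ge2\rho z(1-z).$$
In both cases $\tau_i+h_i\ge0$. ∎

## Appendix E: Proof of Theorem 3

*The market.* Take $R_0=1$, any $\lambda_S>1$, total legacy bandwidth $F$, and one unit of new bandwidth. Let $N_m=F$ and $N_f=\lambda_S^{1-1/\alpha}$.

Putting the legacy band in macro-cells and the new band in small-cells gives prices $1$ and $1/\lambda_S$. A unit of bandwidth is then worth $1$ in either tier, so this deployment satisfies the optimality conditions. Hence $V=1$ and $S^*=F+1$.

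*The payoff from staying out.* Fix $s>0$ with $s/(1+s)<\theta_i$, and let $F>s/\theta_i$. Suppose SP $i$ stays out, puts $s$ units in small-cells, and puts $\theta_iF-s$ units in macro-cells. Let $d\ge0$ be the legacy bandwidth that the other SPs put in small-cells.

Total macro-cell bandwidth is at most $F-s-d$, so
$$p_M\ge\Big(1-\frac{s+d}F\Big)^{-\alpha}\ge1+\frac{\alpha(s+d)}F .$$
Total small-cell bandwidth is at most $1+s+d$. If fixed users take no macro-cell capacity, then $\lambda_Sp_S\ge(1+s+d)^{-\alpha}$. If they take some, then $p_S=p_M\ge1$, and the same bound holds. By convexity,
$$\lambda_Sp_S\ge(1+s)^{-\alpha}-\alpha d\,(1+s)^{-1-\alpha}\ge(1+s)^{-\alpha}-\frac{\alpha d}{1+s}.$$

SP $i$ earns $(\theta_iF-s)p_M+s\lambda_Sp_S$. This is at least
$$\theta_iF+g_i(s)-\frac{\alpha s^2}F+\alpha d\Big(\theta_i-\frac sF-\frac s{1+s}\Big),$$
where
$$g_i(s)=s\big[(1+s)^{-\alpha}-1+\alpha\theta_i\big].$$
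For large $F$ the coefficient of $d$ is nonnegative. SP $i$ can then secure $\theta_iF+g_i(s)-\alpha s^2/F$, whatever the mechanism and the other SPs do.

*The bound.* Choose such a number $s_i$ for each SP. The proceeds equal $\sum_iS_i-\sum_iU_i$, and $\sum_iS_i\le F+1$. In every CCE the expected proceeds are therefore at most
$$1-\sum_ig_i(s_i)+\frac\alpha F\sum_is_i^2 .$$

For part 1, take $s_i=(1-\theta_i)^{-1/2}-1$. Then $s_i/(1+s_i)=1-\sqrt{1-\theta_i}<\theta_i$, and
$$g_i(s_i)\to\big(1-\sqrt{1-\theta_i}\big)^2\quad\text{as }\alpha\to1.$$
Choose $\alpha$ close to one and then $F$ large.

For part 2, take $s_i=\theta_i/2$. Since $(1+s)^{-\alpha}\ge1-\alpha s$, we have $g_i(s_i)\ge\alpha\theta_i^2/4$. Again choose $F$ large. ∎

## Appendix F: Proof of Proposition 1

Let $\gamma=1+1/a$. Appendices B and C use the particular exponents in three places.

First, if all SPs bid, put $\rho=(\sum_j\theta_jb_j^\gamma)^{1/\gamma}$. Then $\beta_j/\theta_j=(b_j/\rho)^\gamma$, and (13) becomes
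$$\sum_j\tau_j=(1+a)\Big(\rho-\sum_j\theta_jb_j\Big)\ge0$$
by the power mean inequality. Second, $L_\alpha-L_1$ becomes $L_\alpha-L_a$, to which (5) applies. Third, $\omega_j$ becomes $\theta_j(b_j/v)^\gamma$ for a positive bid. With these substitutions the proofs give Theorem 1.

As in Appendix D, payments for legacy bands vanish. For a new band, SP $i$ pays
$$v(1-\theta_i)\,L_a\Big(\frac1{1-\theta_i}\Big)=v\,[\theta_i-\delta(\theta_i)],$$
where
$$\delta(z)=z-(1+a)\big[(1-z)^{a/(1+a)}-(1-z)\big].$$
We have $\delta(0)=0$ and
$$\delta'(z)=a\big[(1-z)^{-1/(1+a)}-1\big]\le\frac{az}{1-z}.$$
Integration gives $\delta(\theta_i)\le a\theta_i^2/(2(1-\theta_i))$. Summing over SPs and new bands completes the proof. ∎

## Appendix G: Proof of Theorem 4

Let SP $i$ switch to bidding $\hat v_{ik}$ and deploying as in Lemma 1 for the realized market. Write $U_i'$ and $\beta'_{ik}$ for its resulting payoff and shares. Put $\eta_k=\hat v_{ik}/v_k$ and $z_k=\beta'_{ik}/\theta_i$. By Lemma 1 and (8),
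$$U_i'+H_i\ge\theta_iS^*+\theta_i\sum_kv_k\big[L_\alpha(z_k)-\eta_kL_1(z_k)\big].$$
Young's inequality, with exponents $2/(1+\alpha)$ and $2/(1-\alpha)$, gives
$$2\eta\sqrt z\le(1+\alpha)z^{1/(1+\alpha)}+(1-\alpha)\eta^{2/(1-\alpha)}.$$
This is equivalent to $L_\alpha(z)-\eta L_1(z)\ge-\phi(\eta)$. The switch leaves $H_i$ unchanged, so
$$\mathbb E[U_i+H_i]\ge\theta_i\,\mathbb E[S^*]-\theta_i\sum_k\mathbb E[v_k\phi(\eta_k)]-\varepsilon_i .$$
Sum over $i$ and apply (10) in each realized market. ∎

## Appendix H: Proof of Proposition 2

Choose $r_1<r_2$ such that the positive numbers $a_j=-r_ju''(r_j)/u'(r_j)$ differ. Let $N_m=N_f=R_0=1$ and $\lambda_S=u'(r_1)/u'(r_2)>1$. Let the total bandwidth be $r_1+r_2/\lambda_S$.

The unique efficient use of the band gives rate $r_1$ to mobile users through macro-cells and rate $r_2$ to fixed users through small-cells. Near this point fixed users take only small-cell service. At this point both tiers earn $\pi=u'(r_1)$ per unit of bandwidth.

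Suppose it is a pure equilibrium in which SP $i$ has market shares $s_{iM}$ and $s_{iS}$. Its marginal revenues per unit of bandwidth are $\pi(1-a_1s_{iM})$ and $\pi(1-a_2s_{iS})$.

If $a_1s_{iM}>a_2s_{iS}$, then $s_{iM}>0$, and moving a little bandwidth to small-cells is profitable. The reverse inequality is excluded in the same way. Hence $a_1s_{iM}=a_2s_{iS}$ for every $i$. Summing over $i$ gives $a_1=a_2$, a contradiction. ∎
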